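# The Sub-Packetization of MDS Array Codes That Optimally Repair a Prescribed Family of Failure Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear $(n,k,\ell)$ MDS array code has to meet the cut-set bound, by linear repair from $d>k$ helpers, only for a prescribed family of $h$-node failure patterns. We show that the sub-packetization is governed by the number $m$ of nodes that the patterns cover, however heavily they overlap. Put $s=d-k+h$, and assume that the patterns lie among $k-1$ nodes. For fixed $h$ and $s$, the sub-packetization is exponential in $m$, with no assumption on access. With optimal access, for fixed $h$, $s\to\infty$ and $m\ge s^{h+1}$, its least value over all finite fields is $s^{(1+o(1))m/s}$ for every family. For sunflowers whose petal size $b$ divides $s$, we find the optimal-access exponent for every $h<s$, as $s/b\to\infty$ with at least $s^3$ petal nodes.

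## I. Introduction

MDS array codes tolerate the largest possible number of node failures for their storage overhead. At high rate, repairing such a code with the least possible traffic requires splitting each node into very many symbols. In practice some combinations of failures matter more than others, so one may hope to avoid this cost by optimizing repair for those alone. This paper studies how much can be saved in that way.

### A. Single-Node Repair

A codeword of an $(n,k,\ell)$ array code is a tuple $(C_1,\dots,C_n)$ of vectors in $\mathbb F_q^\ell$, and $\ell$ is the *sub-packetization*. All codes and repair schemes in this paper are linear. Write $r=n-k$.

Minimum storage regenerating (MSR) codes are MDS array codes that repair any one node within the cut-set bound of Dimakis et al. [2]. Suppose that all other nodes are helpers. For optimal-access codes, Tamo et al. [3] proved $\ell\ge r^{(k-1)/r}$. Balaji et al. [4] sharpened this bound to match the constructions in [7], [8]. Without optimal access, Alrabiah and Guruswami [6] improved on [5] by proving $\ell\ge e^{(k-1)(r-1)/(2r^2)}$.

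### B. Multiple-Node Repair

Fix integers $h\ge2$ and $d$ with $k+1\le d\le n-h$, and put
$$s=d-k+h,\qquad \beta=h\ell/s .$$
A *pattern* is a set of $h$ nodes. The cut-set bound for its centralized repair from $d$ helpers is $d\beta$ [9].

**Definition 1.** An MDS array code *repairs a pattern $F$ optimally* if, for every set of $d$ nodes outside $F$, the contents of $F$ can be computed linearly from $\beta$ linear functions of each of these nodes. It repairs $F$ *with optimal access* if, in addition, each helper reads only $\beta$ of its symbols.

Codes that repair all patterns optimally are constructed in [10], [11], among others. Clay codes are known to save bandwidth for certain patterns [12]. The bandwidth needed for one pattern at fixed $\ell$ and $q$ is studied in [13].

The closest earlier work is that of Wang, Zhang and Hu [1], who gave the first sub-packetization bounds for multiple-node repair. They assume optimal access and bound the dimension of intersections of repair subspaces. Disjoint patterns give them a bound of about $(s/h)^{k/s}$, which they improve by using chains of overlapping patterns.

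Thus the choice of patterns affects the bound. We ask what happens when that choice is made by the designer of the code.

> *Given a family of failure patterns, how large must $\ell$ be if only these patterns have to be repaired optimally?*

Both families used in [1] contain linearly many disjoint patterns. At the other extreme is a *sunflower*, a family $\{K\cup B_1,\dots,K\cup B_g\}$ in which the kernel $K$ and the petals $B_i$ are pairwise disjoint. It models the loss of a known unreliable set $K$ together with one further group of nodes. When $K\neq\emptyset$, the intersection of the repair subspaces need not shrink as petals are added (Remark 2). To our knowledge, no bound growing with the number of petals was known.

### C. Main Results

Define
$$\Lambda(\sigma)=\sup_{0<z<1}\Big(\frac1{\sigma z}+\frac1{\ln(1/z)}\Big)^{-1}.$$
We show in Section III that
$$\Lambda(\sigma)\ge\tfrac14\ln(e\sigma)\quad(\sigma>1),\qquad \Lambda(\sigma)\ge\ln\sigma-2\ln\ln\sigma-1\quad(\sigma\ge e).\tag{1}$$

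**Theorem 1.** *Let an $(n,k,\ell)$ MDS array code repair the patterns $F_1,\dots,F_g\subseteq[k-1]$ optimally. For each $i$, let $B_i\subseteq F_i$ be a nonempty set of nodes that lie in no other $F_{i'}$. Suppose that $|B_i|\le b\le h$ for all $i$, and put $m=\sum_i|B_i|$. Then*
$$\ln\ell\ \ge\ \frac{(d-k)\,m}{2s^2}\,\Lambda(s/b).$$
*If the patterns are repaired with optimal access, the factor $2$ can be omitted.*

**Corollary 1.** *If an $(n,k,\ell)$ MDS array code optimally repairs a family of patterns in $[k-1]$ whose union has $m$ nodes, then*
$$\ln\ell\ \ge\ \frac{(d-k)\,m}{88\,s^2\log_2(8h)}\,\ln\frac{es}{h}.$$

With optimal access and small $h$, the exponent that [1] obtains from disjoint patterns holds asymptotically for every family.

**Theorem 2.** *For every $\varepsilon>0$ there is $s_0$ such that the following holds whenever $s\ge s_0$ and $h\le s^{1/4}$. If an $(n,k,\ell)$ MDS array code repairs with optimal access a family of patterns in $[k-1]$ whose union has $m\ge s$ nodes, then*
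$$\ln\ell\ \ge\ (1-\varepsilon)\,\frac ms\,\ln\frac sh .$$

The following constructions show that these bounds are asymptotically sharp.

**Theorem 3.** *Let $\mathcal H$ be a family of patterns. Over every sufficiently large finite field there is an $(n,k,\ell)$ MDS array code that repairs every member of $\mathcal H$ with optimal access, with $\ell$ as follows.*

1. *If $\mathcal H$ is a sunflower whose petal size $b$ divides $s$, and its petals contain $m$ nodes in total, then*
$$\ell=(s-b)\,(s/b)^{(d-k)\lceil m/(s(s-b))\rceil}.$$
2. *If $\mathcal H$ is any family whose union has $m$ nodes, then*
$$\ln\ell\le\frac{m+2s^h}{s}\Big(1+\frac{2(h-1)}{d-k+1}\Big)\ln(es).$$

Let $\ell^*(\mathcal H)$ be the least sub-packetization of an MDS array code, over any finite field, that repairs every member of $\mathcal H$ with optimal access. Theorems 1–3 and (1) give the following answer to our question.

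**Corollary 2.** *Let $\mathcal H$ be a family of patterns in $[k-1]$.*

1. *Fix $h$, and let the union of $\mathcal H$ have $m\ge s^{h+1}$ nodes. As $s\to\infty$, uniformly in $\mathcal H$,*
$$\ln\ell^*(\mathcal H)=(1+o(1))\,\frac ms\ln s .$$
2. *Let $\mathcal H$ be a sunflower with petal size $b\mid s$ and $m\ge s^3$ petal nodes. As $s/b\to\infty$, uniformly in $h$,*
$$\ln\ell^*(\mathcal H)=(1+o(1))\,\frac{(d-k)\,m}{s^2}\ln\frac sb .$$
*Dropping the requirement of optimal access lowers this exponent by a factor of at most $2+o(1)$.*

**Remark 1.**

1. The lower bounds use one helper set for each pattern. They need neither constant repair matrices nor independence of the remaining helpers, one of which is assumed in each theorem of [1].
2. A family that covers $m$ nodes anywhere in $[n]$ has a subfamily that covers at least $\min\{m,k-h\}$ and at most $k-1$ nodes. Corollary 1 applies to this subfamily after relabeling. Hence, for fixed $h$ and $s$, a code with $\log\ell=o(k)$ repairs only $O(\log^h\ell)$ patterns optimally. A bound on the number of disjoint patterns would leave room for order $n^{h-1}$ of them.

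### D. Outline of This Paper

Section II describes optimal repair in linear algebraic terms and optimal access in combinatorial terms. Section III proves Theorem 1 and Corollary 1, and Section IV proves Theorem 2. The constructions are in Section V. Section VI compares the results and lists what remains open.

## II. Linear Algebraic Settings for Centralized Repair

Let $V=\mathbb F_q^\ell$, with standard basis $e_1,\dots,e_\ell$. Take the nodes $1,\dots,k$ to be systematic, and write $C_{k+p}=\sum_{j\in[k]}A_{p,j}C_j$. By the MDS property every $A_{p,j}$ is invertible. For $p\in[s]$ and $j\in[k-1]$ put
$$\Phi_{p,j}=A_{p,k}^{-1}A_{p,j}A_{1,j}^{-1}A_{1,k},$$
so that $\Phi_{1,j}=I$. The next lemma is [1, Lemma 1], restated for the kernels of the repair matrices.

**Lemma 1.** *Suppose that $F\subseteq[k-1]$ is repaired optimally. Then there is a subspace $T_F\subseteq V$ of dimension $(1-h/s)\ell$ with the following properties.*

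1. *$\Phi_{p,j}T_F=T_F$ for all $p\in[s]$ and $j\in[k-1]\setminus F$.*
2. *If $(v_j)_{j\in F}\in V^F$ satisfies $\sum_{j\in F}\Phi_{p,j}v_j\in T_F$ for all $p\in[s]$, then every $v_j$ is zero.*
3. *If the repair has optimal access, then $T_F$ is spanned by standard basis vectors.*

*Proof.* Use the $d$ helpers in $[k+s]\setminus F$, and let $S_j$ be the $\beta\times\ell$ repair matrix of helper $j$. Consider the codewords whose systematic nodes outside $F$ are zero. They show that
$$\Psi:V^F\to(\mathbb F_q^\beta)^s,\qquad \Psi(c)=\Big(S_{k+p}\sum_{j\in F}A_{p,j}c_j\Big)_{p\in[s]}$$
is injective. Since $h\ell=s\beta$, it is bijective, and each $S_{k+p}$ has rank $\beta$.

Let $j\in[k]\setminus F$ and $v\in\ker S_j$. Choose $c$ with $\Psi(c)=-(S_{k+p}A_{p,j}v)_p$. Consider the codeword with $v$ in node $j$, with $c$ in $F$, and with zero in the other systematic nodes. Every helper sends zero, so $c=0$. Hence $A_{p,j}\ker S_j\subseteq\ker S_{k+p}$. Comparing dimensions gives
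$$A_{p,j}\ker S_j=\ker S_{k+p}.\tag{2}$$

Put $T_F=\ker S_k$. Its dimension and 1) follow from (2). For 2), the tuple $c_j=A_{1,j}^{-1}A_{1,k}v_j$ satisfies $\Psi(c)=0$ by (2). For 3), the matrix $S_k$ has rank $\beta$ and at most $\beta$ nonzero columns. ∎

**Definition 2.** An *access system* for a family $\mathcal H$ consists of a nonempty finite set $\Omega$ and, for each $F\in\mathcal H$, a subset $\Omega_F\subseteq\Omega$ and a map $\phi_F:F\times\Omega\to\Omega_F$, such that:

- **(A1)** every point of $\Omega_F$ has exactly $s$ preimages under $\phi_F$;
- **(A2)** if $F,F'\in\mathcal H$, $j\in F\setminus F'$ and $\phi_F(j,y)\in\Omega_{F'}$, then $y\in\Omega_{F'}$.

By (A1), $|\Omega_F|=h|\Omega|/s$.

**Lemma 2.** *If an $(n,k,\ell)$ MDS array code repairs a family $\mathcal H$ of patterns in $[k-1]$ with optimal access, then $\mathcal H$ has an access system with $|\Omega|=\ell$. Conversely, an access system with $|\Omega|=\ell$ for any family $\mathcal H$ yields such a code over every sufficiently large field.*

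*Proof.* Given the code, let $\Omega=[\ell]$ and $\Omega_F=\{x:e_x\notin T_F\}$. Form the square matrix with rows $(p,x)\in[s]\times\Omega_F$, columns $(j,y)\in F\times\Omega$ and entries $\Phi_{p,j}(x,y)$. It is invertible by 2) and 3) of Lemma 1. A nonzero term of its determinant matches each column $(j,y)$ to a row $(p,x)$ with $\Phi_{p,j}(x,y)\ne0$. Put $\phi_F(j,y)=x$. Then (A1) is clear.

If $j\notin F'$ and $y\notin\Omega_{F'}$, then $\Phi_{p,j}e_y\in T_{F'}$ by 1) of Lemma 1, so $x\notin\Omega_{F'}$. This is (A2).

For the converse we choose coefficients generically, as in [7]. For $j\in[n]$, write $y\to_jx$ if every $F'\in\mathcal H$ with $j\notin F'$ and $x\in\Omega_{F'}$ has $y\in\Omega_{F'}$. Then $y\to_jy$ always holds, and $y\to_j\phi_F(j,y)$ by (A2). Consider the parity checks
$$\sum_{j\in[n]}\ \sum_{y:\,y\to_jx}\xi_{p,x,j,y}\,C_j(y)=0,\qquad(p,x)\in[r]\times\Omega,$$
where the $\xi_{p,x,j,y}$ are distinct indeterminates. A square submatrix has a nonzero determinant as soon as its nonzero entries contain a perfect matching of rows to columns. For the columns of any $r$ nodes, such a matching pairs the $r$ columns indexed by $x$ with the $r$ checks indexed by $x$.

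To repair $F$, use the checks with $x\in\Omega_F$. Outside $F$ they involve only symbols indexed by $\Omega_F$, and the helpers send these symbols. The unknowns are all symbols of $F$, together with the symbols indexed by $\Omega_F$ in the $r-s$ surviving nodes that are not helpers. Match the $r$ checks indexed by $x$ with the $s$ unknowns in $\phi_F^{-1}(x)$ and the $r-s$ unknowns indexed by $x$ in those nodes. This is again a perfect matching.

The MDS property and all the repairs thus require finitely many nonzero polynomials not to vanish. This can be arranged over every sufficiently large field. ∎

## III. Lower Bounds for Patterns with Private Nodes

We work under the hypotheses of Theorem 1. Write
$$T_i=T_{F_i},\qquad b_i=|B_i|,\qquad \mu=(1-h/s)\,m .$$

As in [6], we work in a space of linear maps. We start from a map that is compatible with every $T_i$ and multiply it by the matrices of randomly chosen patterns. Lemma 4 says that the products soon become incompatible with many of the $T_i$. Lemma 5 says that such products span a large space. The extremal subspaces in Lemmas 3 and 5 are chosen as in the Harder–Narasimhan filtration [14].

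**Lemma 3.** *There is a nonzero subspace $X\subseteq V$ such that, with $X_i=X\cap T_i$, every subspace $N\subseteq\operatorname{Hom}(X,V)$ satisfies*
$$\sum_i b_i\dim (N|_{X_i})\ge\mu\dim N.\tag{3}$$
*Here $N|_{X_i}$ is the space of restrictions to $X_i$. With optimal access, one can take $\dim X=1$.*

*Proof.* Let $X$ have the least dimension among nonzero subspaces with $\sum_ib_i\dim(X\cap T_i)\ge\mu\dim X$. The space $V$ satisfies this inequality. With optimal access, so does some $\langle e_x\rangle$, by averaging over $x$.

Let $E\ne0$ be a space of linear functionals on $X$, and let $X'\subsetneq X$ be their common kernel. Then $\dim(E|_{X_i})=\dim X_i-\dim(X'\cap T_i)$. By the minimality of $X$,
$$\sum_ib_i\dim(E|_{X_i})\ge\mu\dim X-\mu\dim X'=\mu\dim E .$$

Now regard a map $X\to V$ as a list of $\ell$ functionals. Let $E_a$ be the space of $a$-th functionals of those maps in $N$ whose first $a-1$ functionals vanish. Then $\dim N=\sum_a\dim E_a$ and $\dim(N|_{X_i})\ge\sum_a\dim(E_a|_{X_i})$. Summing over $a$ gives (3). ∎

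Let $M=\operatorname{Hom}(X,V)$, and let $\iota\in M$ be the inclusion. For a subspace $N\subseteq M$ define
$$P_i=\{\psi\in M:\psi X_i\subseteq T_i\},\qquad \rho_i(N)=\dim\frac{N+P_i}{P_i},\qquad\rho(N)=\sum_i\rho_i(N),$$
$$N^{(i)}=\{\psi\in M:\Phi_{p,j}\psi\in N\text{ for all }p\in[s],\ j\in B_i\}.$$
Since $\Phi_{1,j}=I$, we have $N^{(i)}\subseteq N$.

**Lemma 4.** *Every subspace $N\subseteq M$ satisfies*
$$\sum_ib_i\dim N^{(i)}\le s\,\rho(N)+(m-\mu)\dim N .$$

*Proof.* Consider the linear map
$$(N^{(i)})^{B_i}\to\big((N+P_i)/P_i\big)^s,\qquad(\psi_j)_{j\in B_i}\mapsto\Big(\sum_{j\in B_i}\Phi_{p,j}\psi_j+P_i\Big)_{p\in[s]}.$$
If $(\psi_j)$ lies in its kernel, then 2) of Lemma 1 shows that every $\psi_j$ vanishes on $X_i$. Hence
$$b_i\dim N^{(i)}\le s\,\rho_i(N)+b_i\big(\dim N-\dim(N|_{X_i})\big).$$
Sum over $i$ and apply (3). ∎

For $G\subseteq[g]$, let $U_G$ be the smallest subspace of $M$ that contains $\iota$ and is closed under left multiplication by $\Phi_{p,j}$ for all $p\in[s]$ and $j\in\bigcup_{i\in G}B_i$. It increases with $G$. The nodes of $B_i$ lie in no other pattern, and $\iota\in P_i$ for all $i$. So 1) of Lemma 1 gives
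$$U_G\subseteq P_i\qquad(i\notin G).\tag{4}$$

For $\theta\ge0$, let $G_\theta\subseteq[g]$ contain each $i$ independently with probability $1-e^{-b_i\theta}$, and put
$$Z_\theta(N)=\Pr[\,U_{G_\theta}\subseteq N\,].$$
If $U_{G\cup\{i\}}\subseteq N$, then $U_G\subseteq N^{(i)}$. Therefore
$$\frac{d}{d\theta}Z_\theta(N)=\sum_ib_i\Big(\Pr[U_{G_\theta\cup\{i\}}\subseteq N]-Z_\theta(N)\Big)\le\sum_ib_iZ_\theta(N^{(i)})-mZ_\theta(N).\tag{5}$$

**Lemma 5.** *Let $u>0$ and $0<\theta\le1/b$. If $N\ne0$ and $\rho(N)\ge u\dim N$, then there is a subspace $L\subsetneq N$ with*
$$Z_\theta(N)-Z_\theta(L)\le(b\theta)^u(\dim N-\dim L).$$

*Proof.* Choose $L\subseteq N$ to maximize $u\dim L-\rho(L)$. The zero subspace does at least as well as $N$, so we may take $L\ne N$. Put
$$W_G=L+(N\cap U_G),\qquad\delta(G)=\dim W_G-\dim L .$$
By (4), $\rho_i(W_G)=\rho_i(L)$ for $i\notin G$. For $i\in G$ it follows that
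$$\rho_i(W_G)-\rho_i(L)=\rho_i(W_G)-\rho_i(W_{G\setminus\{i\}})\le\delta(G)-\delta(G\setminus\{i\}).$$
The choice of $L$ now gives
$$u\,\delta(G)\le\rho(W_G)-\rho(L)\le\sum_{i\in G}\big(\delta(G)-\delta(G\setminus\{i\})\big).\tag{6}$$

Let $f(z)$ be the expectation of $\delta(G)$ when $G$ contains each index independently with probability $z$. The expectation of the right side of (6) is $zf'(z)$, by the Margulis–Russo formula. Hence $z^{-u}f(z)$ is nondecreasing on $(0,1]$, and
$$f(z)\le z^uf(1)\le z^u(\dim N-\dim L).$$

If $U_G$ lies in $N$ but not in $L$, then $\delta(G)\ge1$. Moreover, $\delta$ is increasing and $1-e^{-b_i\theta}\le b\theta$. Thus $Z_\theta(N)-Z_\theta(L)\le\mathbb E\,\delta(G_\theta)\le f(b\theta)$. ∎

*Proof of Theorem 1.* Fix $0<z<1$ and $0<u<\mu/s$. Put $\kappa=\mu-su>0$ and $\theta_0=z/b$. We claim that
$$\dim M\ge\min\{e^{\kappa\theta_0},\,z^{-u}\}.\tag{7}$$

There are finitely many subspaces of $M$. So we can choose $N\ne0$ and $\theta\in[0,\theta_0]$ to maximize $e^{\kappa\theta}Z_\theta(N)/\dim N$. Put $\gamma=Z_\theta(N)/\dim N$. Since $Z_{\theta_0}(M)=1$,
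$$e^{\kappa\theta_0}/\dim M\le e^{\kappa\theta}\gamma.\tag{8}$$
In particular $\gamma>0$. By maximality, $Z_\theta(N')\le\gamma\dim N'$ for every nonzero subspace $N'$. This also holds for $N'=0$, since $\iota\neq0$.

If $\theta=0$, then (8) and $\gamma\le1$ give $\dim M\ge e^{\kappa\theta_0}$.

If $\theta>0$, the derivative of $e^{\kappa\theta}Z_\theta(N)$ at $\theta$ is nonnegative. By (5) and Lemma 4,
$$0\le\gamma\Big((\kappa-m)\dim N+\sum_ib_i\dim N^{(i)}\Big)\le\gamma s\big(\rho(N)-u\dim N\big).$$
Lemma 5 therefore applies and provides $L\subsetneq N$ with
$$\gamma(\dim N-\dim L)\le Z_\theta(N)-Z_\theta(L)\le z^u(\dim N-\dim L).$$
So $\gamma\le z^u$, and (8) gives $\dim M\ge z^{-u}$. This proves (7).

Put $A=\ln(1/z)$ and $B=sz/b$, and take $u=\frac\mu s\cdot\frac B{A+B}$. The two terms in (7) are then equal, and
$$\ln\dim M\ge\frac\mu s\cdot\frac{AB}{A+B}.$$
Take the supremum over $z$, and note that $\mu/s=(d-k)m/s^2$. Finally, $\dim M\le\ell^2$ in general, and $\dim M=\ell$ with optimal access. ∎

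*Proof of (1).* Write $A=\ln(1/z)$ and $B=\sigma z$. For $z=(e\sigma)^{-1/2}$, the inequality $y/e\ge\ln y$ gives $B\ge A$. Hence $AB/(A+B)\ge A/2=\frac14\ln(e\sigma)$. For $\sigma\ge e$ and $z=(\ln\sigma)^2/\sigma<1$, we have $B\ge A^2$. Hence $AB/(A+B)\ge A-1=\ln\sigma-2\ln\ln\sigma-1$. ∎

*Proof of Corollary 1.* We use the sampling argument for unique coverage from [15]. Pass to a minimal subfamily with the same union. Each member then has a node that lies in no other member, so there are at most $m$ members. Hence at least $m/2$ nodes lie in at most $2h$ members.

Choose $a$ uniformly from $\{0,\dots,\lceil\log_2(2h)\rceil\}$, a set of size at most $\log_2(8h)$. Keep each member independently with probability $2^{-a}$. Suppose that a node lies in $\Delta\le2h$ members. Conditioned on $a=\lceil\log_2\Delta\rceil$, it is covered exactly once with probability
$$\Delta2^{-a}(1-2^{-a})^{\Delta-1}\ge\frac1{2e}.$$
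So some subfamily covers at least $m/(11\log_2(8h))$ nodes exactly once. Discard its members that contain no such node, and apply Theorem 1 with $b=h$ together with (1). ∎

## IV. A Lower Bound for Arbitrary Families with Optimal Access

The passage to private nodes in Corollary 1 can lose a factor of order $\log(8h)$. With optimal access we avoid this loss by running a random walk on the access system.

*Proof of Theorem 2.* Take an access system with $|\Omega|=\ell$ from Lemma 2. Put $\lambda=\ln s$. All asymptotic notation refers to $s\to\infty$ and is uniform in $h\le s^{1/4}$, in $m\ge s$ and in the family.

*Preparation.* Order the patterns. For each covered node $j$, let $F(j)$ be the first pattern that contains it. By averaging, there is $x_0\in\Omega$ such that
$$Y_0=\{j:x_0\notin\Omega_{F(j)}\}$$
has at least $(1-h/s)m$ elements.

Put $D=h\lambda$. Call a node *heavy* if it lies in $F(j)$ for more than $D$ nodes $j\in Y_0$. There are at most $hm/D=m/\lambda$ heavy nodes. Remove them from $Y_0$ to obtain a set $Y$ of size $m'=(1-o(1))m$. Let $\mathcal H'=\{F(j):j\in Y\}$. Each node of $Y$ lies in at most $D$ members of $\mathcal H'$.

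Call $F\in\mathcal H'$ *active* at $x$ if $x\in\Omega_F$. Call it a *leader* at $x$ if it is active and $F\cap Y$ is disjoint from every earlier active member of $\mathcal H'$. Distinct leaders at $x$ have disjoint intersections with $Y$.

*The walk.* Put
$$u=(1-1/\lambda)\,m'/s,\qquad t=\lceil\lambda^2m/s\rceil .$$
Choose $j_1,\dots,j_t\in Y$ independently and uniformly, and let $x_a=\phi_{F(j_a)}(j_a,x_{a-1})$. No member of $\mathcal H'$ is active at $x_0$. By (A2) and induction,
$$\text{every member of $\mathcal H'$ active at $x_a$ contains one of }j_1,\dots,j_a.\tag{9}$$

Call the sequence *separated* if, for all $a'<a$, no member of $\mathcal H'$ containing $j_{a'}$ meets $F(j_a)\cap Y$. The members containing $j_{a'}$ cover at most $hD$ nodes of $Y$. Each of these nodes lies in $F(j)$ for at most $D$ nodes $j\in Y$. So each $j_{a'}$ excludes at most $hD^2$ values of $j_a$. Since $thD^2/m'=O(\lambda^4s^{-1/4})$,
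$$\Pr[\text{separated}]\ge(1-thD^2/m')^t=e^{-o(m/s)}.\tag{10}$$

For a separated sequence, $F(j_a)$ is a leader at $x_a$. Indeed, it is active there. An earlier active member does not contain $j_a$, by the definition of $F(j_a)$. By (9) it contains some $j_{a'}$ with $a'<a$, and so it misses $F(j_a)\cap Y$.

*Walks with few leaders.* Suppose that the sequence is separated and that every $x_a$ has at most $u$ leaders. We reconstruct it backwards from $x_t$. Given $x_a$, there are at most $u$ choices for $F(j_a)$. By (A1) there are then at most $s$ choices for $(j_a,x_{a-1})$. So this case has probability at most
$$\ell\,(su/m')^t\le\ell\,e^{-t/\lambda}\le\ell\,s^{-m/s}.\tag{11}$$

*Walks with many leaders.* Let $x\in\Omega$ have more than $u$ leaders, and fix $w=\lfloor u\rfloor+1$ of them. If the walk visits $x$, then by (9) the sequence hits $w$ fixed disjoint subsets of $Y$, each of size at most $h$. This has probability at most $(th/m')^w$. We have $th/m'=O(\lambda^2h/s)<1$ and $\ln(s/h)\ge\frac34\lambda$. Summing over $x$, this case has probability at most
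$$\ell\,(th/m')^u\le\ell\exp\Big(-(1-o(1))\frac ms\ln\frac sh\Big).\tag{12}$$

The sum of (11) and (12) is at least (10). Since $m\ge s$, taking logarithms gives $\ln\ell\ge(1-o(1))\frac ms\ln\frac sh$. ∎

## V. Matching Constructions

By Lemma 2 it suffices to construct access systems. The first construction modifies the grouping of nodes used in [7], [8]. The second uses the successive ratios $d-k+1,\dots,d-k+h$ that arise in the sequential repair of [10].

*Proof of 1) of Theorem 3.* Let $K$ be the kernel, so that $|K|=h-b$. Put $\sigma=s/b$ and $w=\lceil m/(s(s-b))\rceil$. After adding dummy petals, arrange the petals in $s-b$ classes indexed by $\mathbb Z_{s-b}$. Each class consists of $w$ groups of $\sigma$ petals.

The set $\Omega$ is the disjoint union of $s-b$ layers, also indexed by $\mathbb Z_{s-b}$. In layer $a$ the classes $a+1,\dots,a+d-k$ are *live*, and the other classes are *idle*. A point of layer $a$ is a choice of one petal from each group of each live class. Thus $|\Omega|=(s-b)\sigma^{(d-k)w}$, and each petal is idle in exactly $h-b$ layers.

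For $F=K\cup B$, let $\Omega_F$ consist of two kinds of points. The first kind are all points of the layers in which $B$ is idle. The second kind are the points of the other layers that choose $B$.

Let $j\in B$. If $B$ is idle in the layer of $y$, put $\phi_F(j,y)=y$. Otherwise obtain $\phi_F(j,y)$ from $y$ by changing the choice in the group of $B$ to $B$. This gives $b$ preimages to each point of the first kind and $b\sigma=s$ to each point of the second kind. These moves preserve the layer and choose no new petal other than $B$, so they satisfy (A2).

There are $(h-b)|\Omega|/(s-b)$ points of the first kind. Distribute the $(h-b)|\Omega|$ pairs in $K\times\Omega$ evenly among them. Each receives $s-b$ further preimages, which gives (A1). For $j\in K$ condition (A2) is empty, because $j$ lies in every pattern. ∎

*Proof of 2) of Theorem 3.* Label the covered nodes $1,\dots,m$. Put $s_a=d-k+a$ for $a\in[h]$, so that $s_h=s$. Let $Q$ be the least multiple of $s_1\cdots s_h$ with $Q\ge m+s_1$. Then $Q\le m+2s^h$. Put
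$$\nu=Q-s_1\ge m,\qquad w_a=Q/s_a-1\ge1 .$$
Let $\Omega$ be the set of chains $[\nu]\supseteq I_1\supseteq\dots\supseteq I_h$ with $|I_a|=w_a$.

Fix $F=\{j_1<\dots<j_h\}$. Let $\Omega_F$ be the set of chains with $j_a\in I_a$ for some $a$. Let $E_a$ be the set of chains for which $a$ is the first such index, and put $R_a=\Omega\setminus(E_1\cup\dots\cup E_a)$.

Join $y\in R_a$ to each chain obtained from it by exchanging $j_a$, in all sets of the chain, with an element $v$ of its set $I_a$. Since the sets are nested, $v\notin\{j_1,\dots,j_a\}$. So $y$ has $w_a$ neighbors, all in $E_a$.

Conversely, the neighbors of $x\in E_a$ correspond to the elements $v$ that lie neither in its set $I_a$ nor in $\{j_1,\dots,j_{a-1}\}$. Their number is
$$\nu-w_a-(a-1)=(s_a-1)w_a .$$
By Hall's theorem, there is a map $R_a\to E_a$ along the edges under which every point has exactly $s_a-1$ preimages. Let $\phi_F(j_a,\cdot)$ be this map on $R_a$, and let it be the identity on $E_1\cup\dots\cup E_a$.

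A point of $E_a$ is fixed by each of $j_a,\dots,j_h$. So it has $(s_a-1)+(h-a+1)=s$ preimages, which is (A1). In an exchange, $v$ starts in at least $a$ sets of the chain and ends in fewer than $a$. Hence no set gains an element other than $j_a$, which gives (A2).

A chain is determined by $I_h$ and the differences $I_{a-1}\setminus I_a$, which have sizes $Q/(s_{a-1}s_a)$. These sizes sum to $Q(h-1)/(s\,s_1)$. Using $\binom Qy\le(eQ/y)^y$, we get
$$|\Omega|\le\binom Q{Q/s}\prod_{a=2}^h\binom Q{Q/(s_{a-1}s_a)}\le(es)^{Q/s}\,(es^2)^{Q(h-1)/(s\,s_1)}.$$
Taking logarithms gives the stated bound. ∎

**Remark 2.** In the second construction, every pattern that contains node $1$ reads all the chains with $1\in I_1$. These form a fraction $w_1/\nu=1/(d-k+1)$ of $\Omega$. So the repair subspaces of a sunflower with node $1$ in its kernel share a subspace of dimension $\ell/(d-k+1)$, whatever the number of petals. The geometric decay of intersections used in [1], [3], [4] therefore fails for such families.

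## VI. Conclusion

We have bounded the sub-packetization needed to repair a prescribed family of failure patterns optimally. Consider three families on the same $m\le k-1$ nodes: a partition into patterns, a sunflower with single-node petals, and the family of all patterns. For fixed $h$, in the range of Corollary 2, all three have the same optimal-access exponent $(1+o(1))\frac ms\ln s$.

When $h$ grows, the shape of the family does matter, and the more heavily overlapping sunflower is the more expensive one. Let $s=h^2\to\infty$ and $m\ge 2s^3$. By 2) of Corollary 2, the partition has exponent $(\frac12+o(1))\frac ms\ln s$, while the sunflower with single-node petals has twice that exponent.

This sunflower also gives a bound for codes that repair all patterns with optimal access, namely
$$\ln\ell\ge\frac{(d-k)(k-h)}{s^2}\,\Lambda(s).$$
For $h=s/2$, $n=d+h$ and $k\ge s$, this has order $(k/s)\ln s$. The logarithms of the bounds in [1] are $O(k/s)$ in that case.

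Three questions remain open. We do not know whether the factor $2$ in Theorem 1 is needed without optimal access. We do not know whether Theorem 2 holds for all $h=o(s)$. Finally, our bounds match only as $s/b\to\infty$, and we expect the sunflower construction to have the optimal exponent for fixed $s$ and $b\mid s$ as well.
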